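# A Short Proof of Suzuki's Consistency Theorem for the Bayesian Estimator of Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki (2012) estimates mutual information by a ratio of three Bayesian mixtures of histograms. We give a short, self-contained proof that this estimator is strongly consistent. The examples are assumed to be i.i.d. with a density relative to a product of σ-finite measures, the two marginal entropies to be finite, and the histogram entropies to converge to the true marginal and joint entropies. The variables may be discrete, continuous or mixed, and the mutual information may be infinite. The proof places each mixture between two product densities, up to simple factors, and applies the strong law of large numbers. It needs no universal coding theorem, Stirling's formula or martingale. An example shows that finiteness of the marginal entropies cannot be dropped when the mixture weights are arbitrary.

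## 1 Introduction

Forests are a convenient model of dependence among many random variables, because the best one can be found greedily from the pairwise mutual information values (Chow and Liu 1968). When only data are available, these values have to be estimated. Suzuki (2012) proposed the estimator

$$J_n:=\frac1n\log\frac{g^n_{XY}(x^n,y^n)}{g^n_X(x^n)\,g^n_Y(y^n)},\tag{1}$$

where each $g^n$ mixes Krichevsky-Trofimov estimators over a sequence of histograms. With this estimator, the greedy search minimizes a description length (Section 2).

Theorem 1 of that paper asserts that $J_n\to I(X,Y)$ with probability one for i.i.d. examples, provided that the joint and marginal densities exist and the histogram entropies converge to their entropies. Our purpose is to prove it with as little machinery as possible. We make explicit that the marginal entropies are finite, and show that the assertion can fail otherwise (Section 4).

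The original argument quotes the universality of $g^n$ from (Ryabko 2009). The proofs along this line first obtain a universal code for each finite histogram, and then pass to densities. Suzuki (2014) gives the details for i.i.d. data. The first stage expands the Krichevsky-Trofimov formula by Stirling's formula and takes the limit of the cell frequencies. The second stage uses the law of large numbers and Doob's martingale convergence theorem. Dębowski (2022), who like Ryabko allows stationary ergodic data, takes the finite-alphabet code as given and uses Markov's inequality with the Borel-Cantelli lemma in place of Doob's theorem.

Another route comes from Bayesian nonparametrics (Schwartz 1965; Barron, Schervish and Wasserman 1999). There one verifies that Kullback-Leibler neighborhoods have positive prior mass, applies the law of large numbers at each parameter value, and combines the results by Fubini's theorem and Fatou's lemma. For recent general results on the growth of mixtures, see (Flynn, Larsson and Ramdas 2027).

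We dispense with the finite-alphabet stage and with limits under the prior. For an i.i.d. sample with density $f$, any histogram approximation $f_k$ of $f$, and $0<t<1$, we show that with probability one

$$c\,t^n\prod_{i=1}^n f_k(z_i)\ \le\ g^n(z^n)\ \le\ C\,n^2\prod_{i=1}^n f(z_i)\qquad\text{for all }n,$$

where $c>0$ and $C<\infty$ do not depend on $n$. Each side takes a few lines (Section 3.2). The theorem follows on taking logarithms (Sections 3.3 and 4).

Both devices are known. The left inequality uses the shrunken simplex from the analysis of universal portfolios in (Blum and Kalai 1999). The right one is a form of the folklore bound often called Barron's inequality (Barron 1985). What we contribute is the observation that these two bounds suffice for Suzuki's theorem.

Section 5 returns to forests, and Section 6 summarizes the simplifications.

## 2 The Chow-Liu Algorithm and Description Length

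Let $X^{(1)},\dots,X^{(N)}$ be random variables, identified with the vertices $V=\{1,\dots,N\}$. Write $g^n(i)$ and $g^n(i,j)$ for the mixtures, constructed below, evaluated at $n$ examples of $X^{(i)}$ and of $(X^{(i)},X^{(j)})$. Let $J_n(i,j)$ be the corresponding value of (1). Suzuki (2012) assigns to a forest $(V,E)$ the description length

$$L_n(E):=-\sum_{i\in V}\log g^n(i)-n\sum_{\{i,j\}\in E}J_n(i,j).$$

Only the second sum depends on $E$. Hence $L_n$ is minimized by Kruskal's algorithm, which scans the pairs with $J_n(i,j)>0$ in decreasing order and keeps those that close no loop. The behavior of the output for large $n$ thus depends on the limit of $J_n$.

## 3 Universality of the Bayesian Measure

### 3.1 Construction

Let $Z,z_1,z_2,\dots$ be i.i.d. with distribution $\mu$ on a measurable space $\mathcal Z$. Suppose that $\mu$ has a density $f$ with respect to a σ-finite measure $\eta$. For a function $\phi\ge0$ on $\mathcal Z$, put

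$$\phi^n:=\prod_{i=1}^n\phi(z_i),\qquad h(\phi):=-\mathbb E\log\phi(Z),$$

the latter when the expectation exists. Logarithms are natural.

Fix a countable family $\{A_k\}$ of finite measurable partitions of $\mathcal Z$, and weights $w_k>0$ with $\sum_k w_k=1$. Let $\Delta_k$ be the simplex of probability vectors on $A_k$. Each $\theta\in\Delta_k$ defines a histogram

$$f_{k,\theta}(z):=\frac{\theta(a)}{\eta(a)},\qquad z\in a\in A_k,$$

which we set to zero on cells with $\eta(a)=0$ or $\infty$. In all cases $\int f_{k,\theta}\,d\eta\le1$.

The true cell probabilities $p_k:=(\mu(a))_{a\in A_k}$ give the histogram $f_k:=f_{k,p_k}$. Its entropy $h(f_k)$ is finite, unless a cell of infinite measure has positive probability, in which case $h(f_k)=+\infty$.

Let $\pi_k$ be the Dirichlet$(\frac12,\dots,\frac12)$ distribution on $\Delta_k$, a point mass if $|A_k|=1$. The Bayesian measure has density

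$$g^n=g^n(z^n):=\sum_k w_k\int_{\Delta_k}f_{k,\theta}^n\ \pi_k(d\theta).\tag{2}$$

This is the mixture in (Suzuki 2012). Indeed, if $m=|A_k|$ and cell $a$ contains $n_a$ examples, Dirichlet's integral

$$\int_{\Delta_k}\prod_{a}\theta(a)^{n_a}\,\pi_k(d\theta)=\frac{\Gamma(\frac m2)\prod_a\Gamma(n_a+\frac12)}{\Gamma(n+\frac m2)\,\Gamma(\frac12)^m}$$

gives the formula of Krichevsky and Trofimov (1981) used there. We will not need this closed form.

The hypothesis on the partitions is

$$h(f)\text{ exists in }[-\infty,\infty)\quad\text{and}\quad\inf_k h(f_k)\le h(f).\tag{H}$$

It holds whenever $h(f_k)\to h(f)<\infty$.

### 3.2 Two Inequalities

*Lower bound.* Fix $k$ and $0<t<1$. The set

$$U:=t\,p_k+(1-t)\Delta_k\subseteq\Delta_k$$

is a copy of $\Delta_k$ scaled by $1-t$, so $c:=w_k\pi_k(U)>0$. Every $\theta\in U$ satisfies $\theta\ge t\,p_k$ in each coordinate, and hence $f_{k,\theta}\ge t f_k$. Keeping only the contribution of $U$ to (2), we get, for every sample,

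$$g^n\ge c\,t^n f_k^n.\tag{3}$$

*Upper bound.* Since $g^n$ is an average of functions of integral at most one,

$$\mathbb E\,\frac{g^n}{f^n}=\int_{\{f^n>0\}}g^n\,d\eta^n\le1.$$

The random variable $C:=\sum_{n\ge1}n^{-2}g^n/f^n$ therefore has finite mean, and is finite with probability one. No term exceeds the sum, so for all $n$,

$$g^n\le C\,n^2f^n.\tag{4}$$

### 3.3 The Limit

Assume (H). Take logarithms in (3) and (4), and divide by $n$. The strong law of large numbers, applied to $\log f_k(z_i)$ and $\log f(z_i)$, gives with probability one

$$\log t-h(f_k)\ \le\ \liminf_{n\to\infty}\frac1n\log g^n\ \le\ \limsup_{n\to\infty}\frac1n\log g^n\ \le\ -h(f).$$

(If $h(f_k)=+\infty$ or $h(f)=-\infty$, the corresponding inequality is trivial.) This holds simultaneously for all $k$ and all rational $t\in(0,1)$. By (H), the supremum of the left side is at least $-h(f)$. We have proved:

**Proposition 1.** For i.i.d. examples with density $f$ satisfying (H), $\frac1n\log g^n\to-h(f)$ with probability one.

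**Example 1.** Let $\mathcal Z$ be finite, let $\eta$ be the counting measure, and use only the partition into points. Then $f_k=f$, and Proposition 1 says that the Krichevsky-Trofimov code is universal for i.i.d. sources. The starting point of the coding-based proofs is thus a special case of our conclusion.

## 4 Consistent Estimation of Mutual Information

Let $(x_i,y_i)$, $i=1,2,\dots$, be i.i.d. copies of $(X,Y)$. Suppose that $(X,Y)$ has a density $f_{XY}$ with respect to a product $\eta_X\otimes\eta_Y$ of σ-finite measures, with marginal densities $f_X$ and $f_Y$. Let $\{A_k\}$ and $\{B_l\}$ be sequences of finite measurable partitions of the two ranges. Construct $g_X^n$, $g_Y^n$ and $g_{XY}^n$ by (2) from $\{A_k\}$, $\{B_l\}$ and $\{A_k\times B_l\}$, each with arbitrary positive weights summing to one.

Suppose that all three families satisfy (H), and that $h(f_X)$ and $h(f_Y)$ are finite. Proposition 1, applied to $X$, $Y$ and $(X,Y)$, shows that with probability one

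$$
\begin{aligned}
J_n&=\frac1n\log g^n_{XY}-\frac1n\log g^n_X-\frac1n\log g^n_Y\\
&\to-h(f_{XY})+h(f_X)+h(f_Y)=\mathbb E\log\frac{f_{XY}(X,Y)}{f_X(X)f_Y(Y)}=I(X,Y).
\end{aligned}
$$

Splitting the expectation is legitimate because $\log f_X(X)$ and $\log f_Y(Y)$ are integrable. This completes the proof of the main result.

**Theorem 1** (Suzuki 2012)**.** Let the examples be i.i.d. with density $f_{XY}$ with respect to a product of σ-finite measures, and let $h(f_X)$ and $h(f_Y)$ be finite. Suppose that the entropies of the true histograms on $A_k$, $B_l$ and $A_k\times B_l$ converge to $h(f_X)$, $h(f_Y)$ and $h(f_{XY})$ as $k,l\to\infty$, or more generally that the three families satisfy (H). Then, for any choice of positive weights,

$$J_n\to I(X,Y)\in[0,\infty]\qquad\text{with probability one.}$$

Suzuki's construction also permits other universal codes on the cells. These are functions $q_k^n\ge0$ on $A_k^n$, of total mass at most one, such that $\frac1n\log(p_k^n/q_k^n)\to0$ with probability one. For such a code, (3) holds for all large $n$, with $c=w_k$, directly from this definition. The rest of the proof is unchanged.

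The original statement does not say whether the marginal entropies may be infinite. The value $+\infty$ has to be excluded: with Lebesgue measure it would admit $A_k=\{\mathbb R\}$ for all $k$, so that $g_X^n=0$. The next example, which is not part of the proof, shows that $-\infty$ has to be excluded too.

**Example 2.** Let $X$ have the Lebesgue density $f(x)=1/\{x(1-\log x)^2\}$ on $[0,1)$, and let $A_k$, $k\ge0$, consist of $2^k$ equal intervals. Let $Y$ range over a single point of unit measure, so that $g_Y^n=1$ and $I(X,Y)=0$.

The variable $W=1-\log X$ has density $u^{-2}$ on $[1,\infty)$, and $\log f(X)=W-1-2\log W$. Hence $h(f)=-\infty$. Since $f_k\to f$ on $(0,1)$ and $u\log u\ge-1/e$, Fatou's lemma gives $h(f_k)\to-\infty$. The joint entropies equal those of $X$, so all three convergence conditions hold.

Fix any weights for $g_X^n$, and let $2b_n$ be a median of $\frac1n\log g_X^n$. By Proposition 1, $b_n\to\infty$, so

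$$M_k:=\sup_{n\ge1}2^{kn}e^{-nb_n}$$

is finite, and $M_k\ge M_0>0$. Choose the joint weights $w_{kl}=\gamma\,2^{-k-l}/M_k$ for $k,l\ge0$, where $\gamma$ normalizes them. Every histogram on $A_k\times B_l$ is at most $2^k$, so

$$g_{XY}^n\le\sum_{k,l}w_{kl}\,2^{kn}\le4\gamma\,e^{nb_n}.$$

For each $n$, then, $J_n\le-b_n+\frac1n\log(4\gamma)$ with probability at least $1/2$. Thus $J_n$ does not converge to $I(X,Y)$, even in probability.

## 5 The Chow-Liu Algorithm for Large Samples

In the setting of Section 2, suppose that every pair satisfies the assumptions of Theorem 1 and has finite mutual information $I(i,j)$. With probability one,

$$\sum_{\{i,j\}\in E}J_n(i,j)\to\sum_{\{i,j\}\in E}I(i,j)$$

for each of the finitely many forests $E$. A forest whose limit is not maximal is eventually beaten by one whose limit is. We obtain:

**Corollary 1.** If every pair satisfies the assumptions of Theorem 1 and has finite mutual information, then with probability one, for all large $n$, each forest minimizing $L_n$ maximizes $\sum_{\{i,j\}\in E}I(i,j)$.

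The corollary does not decide whether an edge with $I(i,j)=0$ is retained.

## 6 Concluding Remarks

We proved Suzuki's theorem for i.i.d. examples with a joint density, finite marginal entropies and convergent histogram entropies. The whole argument is Sections 3.2 and 3.3 and the first display of Section 4. It is simpler than the earlier proofs discussed in Section 1 in three respects:

1. No finite-alphabet theorem is proved or quoted. The deterministic bound (3) replaces the asymptotics of Gamma functions and cell frequencies.
2. No limit is taken under the prior. The bound on $U$ is uniform, so Kullback-Leibler neighborhoods and parameter-dependent null sets do not arise.
3. The only limit theorem applied to the data is the strong law of large numbers.

The proof also shows that the partitions need not be nested, and that $\pi_k$ may be any prior giving positive mass to every nonempty relatively open subset of $\Delta_k$.

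The argument uses independence of the examples, so it does not replace the results of Ryabko and Dębowski for stationary ergodic sources. Nor does it give the sharp $\frac{m-1}{2}\log n$ redundancy term, which Theorem 1 does not require. It would be interesting to know whether an equally short argument can settle the treatment of edges with zero mutual information.
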